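\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PD}{\mathit{PD}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\var}{var}

\title{The Likelihood of a Path Diagram with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For complete data, the Gaussian likelihood of a linear structural equation model is almost surely bounded precisely when the sample size reaches a threshold given by the path diagram. We study boundedness when each case observes an arbitrary subset of the $p$ variables. The likelihood is said to have a pole if it is unbounded on a bounded set of covariance matrices. Assuming that no variable on a feedback loop has missing values, we prove that, almost surely, a pole exists if and only if a degenerate member of the model fits the data exactly, and we give a necessary and sufficient condition for this to have positive probability. For arbitrary path diagrams, with latent variables and feedback, we obtain a graphical criterion for boundedness on the entire model, provided that there is one complete case or that the partially observed variables have no children. If entries are observed independently with fixed probability $\rho$, a complete-data threshold $\tau\gg\log p$ turns into a sharp threshold at $\tau\rho^{-\tau}$. For general patterns, the probability of a pole can lie strictly between zero and one, and the likelihood can be unbounded without a pole. With pattern counts given in binary, deciding unboundedness is hard for the existential theory of the reals, even for acyclic digraphs.
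\end{abstract}

\section{Introduction}\label{sec:intro}

A linear structural equation model describes a random vector $X=(X_1,\dots,X_p)$ as the solution of a system
\begin{equation}\label{eq:sem}
 X_j=\sum_{i\ne j}\lambda_{ij}X_i+\epsilon_j,\qquad j=1,\dots,p,
\end{equation}
with errors $\epsilon\sim\mathcal N(0,\Omega)$. A path diagram says which entries of $\Lambda=(\lambda_{ij})$ and $\Omega$ may be nonzero. \citet{DFKP} found the number of complete observations that make the likelihood of such a model bounded. This number can be far smaller than $p$, which supports the use of likelihood methods in high dimensions.

Data on many variables are rarely complete. The standard practice is then to maximize the likelihood of the entries that were observed, a method known in this context as full information maximum likelihood \citep{Arbuckle}. The sample size no longer decides whether that likelihood is bounded. It matters which variables were seen together, and one additional case can turn a bounded likelihood into an unbounded one. This paper determines what takes the place of the threshold.

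The theory of maximum likelihood thresholds has been developed for complete data; see \citet{Buhl}, \citet{Uhler}, \citet{GS}, \citet{Rigid} and the survey of \citet{Survey}. For incomplete data, explicit results are available when the likelihood factors into regressions, as it does for an unrestricted covariance matrix under a monotone pattern \citep{Anderson} and for lattice models adapted to the pattern \citep{AP}. It is also familiar that sparsely observed data can drive an unrestricted estimate to a singular matrix \citep{Schafer}. For exploratory factor analysis with fully observed indicators, existence of the estimate from a singular sample covariance matrix was studied by \citet{RS}. We know of no earlier criterion that treats general diagrams and general patterns.

\subsection*{Background}

Let $\G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,p\}$, with directed edges $D$, bidirected edges $B$ and no self-loops. Directed cycles are allowed. For $A\subseteq V$, the sets $\Pa(A)$, $\Ch(A)$ and $\An(A)$ consist of $A$ \emph{together with} its parents, children and ancestors, respectively. The \emph{blocks} of $A$ are the vertex sets of the connected components of the bidirected graph induced on $A$. We identify $\R^A$ with the vectors in $\R^V$ that vanish outside $A$, and we write $\one_A$ for the indicator vector and $c_A$ for the restriction of a vector $c$.

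The model $\PD(\G)$ consists of the covariance matrices
\begin{equation}\label{eq:cov}
 \Sigma=M^{-T}\Omega M^{-1},\qquad M=I-\Lambda,
\end{equation}
where $\Lambda$ is supported on $D$, the matrix $M$ is invertible, and $\Omega$ is positive definite with off-diagonal entries supported on $B$. If $\Omega$ is instead positive semidefinite and singular, we call \eqref{eq:cov} a \emph{degenerate member} of the model. The complete-data result reads as follows.

\begin{theorem}[\citealp{DFKP}]\label{thm:known}
Let $\tau(\G)$ be the maximum of $|\Pa(A)|$ over the blocks $A$ of $V$. The likelihood of $n$ complete observations with known mean zero is almost surely bounded if $n\ge\tau(\G)$, and almost surely unbounded otherwise.
\end{theorem}

\subsection*{Likelihood for incomplete data}

Suppose that case $s\in\{1,\dots,n\}$ records the variables in a nonempty set $O_s\subseteq V$. The list $O_1,\dots,O_n$ is the \emph{pattern}. Put $O=\bigcup_sO_s$, and call the nodes in $L=V\setminus O$ \emph{latent}. The data are $x=(x_1,\dots,x_n)$ with $x_s\in\R^{O_s}$. Writing $\Sigma_{O_s}$ for a principal submatrix, twice the log-likelihood is, up to a constant,
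\[
 \ell(\Sigma)=-\log\Delta(\Sigma)-Q(\Sigma),\qquad
 \Delta(\Sigma)=\prod_{s=1}^n\det\Sigma_{O_s},\qquad
 Q(\Sigma)=\sum_{s=1}^n x_s^T(\Sigma_{O_s})^{-1}x_s .
\]
Except in Section~\ref{sec:random}, the pattern is fixed. Probabilities refer to any law of $x$ with a positive density, and a.s.\ stands for almost surely. Bounded always means bounded above.

We say that $\ell$ has a \emph{pole} if it is unbounded on a bounded subset of $\PD(\G)$. Thus there is no pole precisely when $\ell$ is bounded under every upper bound on the variances, however generous.

A subspace $N\subseteq\R^V$ \emph{fits} $x$ if
\begin{equation}\label{eq:fit}
 x_s\perp N\cap\R^{O_s}\ \text{ for all } s,\qquad
 N\cap\R^{O_r}\ne\{0\}\ \text{ for some } r .
\end{equation}
The orthogonal complement of $N\cap\R^{O_s}$ in $\R^{O_s}$ is the coordinate projection of $N^\perp$. Hence the first condition says that each $x_s$ can be completed to a vector in $N^\perp$. An \emph{exact fit} is a degenerate member whose kernel fits $x$. Two elementary facts will be used repeatedly.

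\begin{lemma}\label{lem:basic}
Fix the data $x$.
\begin{enumerate}
\item[(a)] The function $\ell$ is unbounded on a semialgebraic set $\mathcal M\subseteq\PD(\G)$ if and only if $\mathcal M$ contains a sequence along which $Q$ is bounded and $\Delta\to0$.
\item[(b)] If there is an exact fit, then $\ell$ has a pole.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a sequence has $\ell\to\infty$. If there is none and $\mathcal M\neq\emptyset$, then $g(t)=\sup\{1/\Delta(\Sigma):\Sigma\in\mathcal M,\ Q(\Sigma)\le t\}$ is a finite semialgebraic function for large $t$. It therefore satisfies $g(t)\le t^k$ for some $k$ and all $t\ge t_0$ \citep[Section 2.6]{BCR}. It follows that $\ell\le k\log\max(Q,t_0)-Q$, which is bounded.

(b) Let $\Sigma=M^{-T}\Omega M^{-1}$ be an exact fit, and put $\Sigma^{(t)}=M^{-T}(\Omega+tI)M^{-1}\in\PD(\G)$ for $t>0$. The kernel of $\Sigma_{O_s}$ is $\ker\Sigma\cap\R^{O_s}$, so $x_s=\Sigma_{O_s}z_s$ for some $z_s$. Since $\Sigma^{(t)}\succeq\Sigma$, we have $Q(\Sigma^{(t)})\le\sum_sz_s^T\Sigma_{O_s}z_s$. Moreover, $\Delta(\Sigma^{(t)})\to0$ as $t\to0$.
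\end{proof}

\subsection*{Main results}

We first list the ways in which the model can degenerate. Let $\U$ be the space of $p\times p$ matrices $M$ with $M_{ij}=0$ unless $i\in\Pa(j)$. Call $M\in\U$ \emph{regular} if it is invertible and has no zero on its diagonal. For a nonempty set $C\subseteq V$ with blocks $A_1,\dots,A_m$, let
\[
 N(M,C)=\spn\{M\one_{A_1},\dots,M\one_{A_m}\}.
\]
For regular $M$, these are the linear relations among the variables that result when the errors in each block of $C$ become linearly dependent; see Lemma~\ref{lem:kernel}.

A \emph{system} is a pair $(C,r)$ of a nonempty set $C\subseteq V$ and a case $r$ such that every node in $C\setminus O_r$ has a child in $C$. Its parameter space is the linear space
\[
 \U(C,r)=\{M\in\U: M\one_C\in\R^{O_r}\},
\]
on which the variables missing in case $r$ cancel from the sum of the relations. Let $k_s$ be the dimension of $N(M,C)\cap\R^{O_s}$ for generic $M\in\U(C,r)$. The system is \emph{simple} if $k_s\le1$ for all $s$. The cases with $k_s=1$ are then called \emph{affected}. An affected case sees a single relation, namely the line
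\[
 q_s(M)=N(M,C)\cap\R^{O_s}\ \in\ \mathbb P(\R^{O_s}).
\]
For a set $S$ of affected cases, let $d(S)$ be the generic rank of the Jacobian of the rational map $M\mapsto(q_s(M))_{s\in S}$. It is the number of coefficients in these relations that can be varied freely.

\begin{theorem}\label{thm:main}
Let $\G$ be a mixed graph, and consider any pattern in which the nodes on directed cycles, if there are any, are observed in every case.
\begin{enumerate}
\item[(a)] Almost surely, $\ell$ has a pole if and only if there is an exact fit.
\item[(b)] A pole exists with positive probability if and only if there is a simple system for which
\begin{equation}\label{eq:hall}
 |S|\le d(S)\quad\text{for every set $S$ of affected cases.}
\end{equation}
\end{enumerate}
\end{theorem}

For complete data, a system is simple when $C$ has one block. All cases then see the same relation, $d(S)=|\Pa(C)|-1$ for $S\ne\emptyset$, and \eqref{eq:hall} becomes the inequality $n<|\Pa(C)|$ behind Theorem~\ref{thm:known}. With missing data, different cases see different relations, and these compete for the same parameters.

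\begin{example}\label{ex:two}
Let $k\ge2$, and let $\G$ be the digraph on $V=\{1,\dots,k,a,b\}$ with edges $i\to a$ and $i\to b$ for $i\le k$. For each $i\le k$, suppose that $n_i$ cases miss only $i$, that $k$ cases miss $\{i,a\}$, and that $k$ cases miss $\{i,b\}$. Each group of $k$ cases a.s.\ spans its $k$-dimensional coordinate space, so an exact fit must be nonsingular there. This forces $\omega_{ii}>0$ for $i\le k$. It also forces $\omega_{aa}=\omega_{bb}=0$, because a relation that omits $a$ or $b$ and is seen by some case is seen by one of those groups.

Hence only $C=\{a,b\}$ matters, with $r$ a case that misses one variable. Here $N(M,C)$ is a generic plane in $\R^{k+2}$, and the affected cases are those that miss one variable. Each relation has $k$ free coefficients, and any two different ones determine the plane, which has $2k$. A pole therefore has positive probability if and only if
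\[
 \max_i n_i\le k\qquad\text{and}\qquad 0<n_1+\dots+n_k\le 2k .
\]
For $k=3$, the counts $(3,3,0)$ and $(2,2,2)$ permit a pole, whereas $(0,0,0)$ and $(3,3,1)$ do not.
\end{example}

Our second result needs no assumption on cycles, involves no Jacobians, and concerns the entire model. Call a nonempty set $C\subseteq V$ \emph{linked} if the bidirected graph induced on $C$ can be made connected by adding, for each latent node $h$, at most one edge between two nodes of $\Ch(h)\cap C$. Call $C$ \emph{grounded} if from each latent node in $C$ a directed path within $C$ leads to a node of $O$. Put
\[
 T_C=\Pa(C)\cap O,\qquad n(T)=|\{s:T\subseteq O_s\}| .
\]
A pattern is \emph{ancestral} if for every $s$ there is an $r$ with $\An(O_s)\cap O\subseteq O_r$.

\begin{theorem}\label{thm:count}
Let $\G$ be any mixed graph.
\begin{enumerate}
\item[(a)] If $0<n(T_C)<|T_C|$ for some grounded linked set $C$, then $\ell$ a.s.\ has a pole.
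\item[(b)] If $n(T_C)\ge|T_C|$ for every grounded linked set $C$ that lies in one of the sets $\An(O_s)$, then $\ell$ is a.s.\ bounded on $\PD(\G)$.
\item[(c)] For an ancestral pattern, exactly one of the hypotheses in (a) and (b) holds.
\end{enumerate}
\end{theorem}

A pattern is ancestral as soon as one case observes all of $O$. It is also ancestral if the partially observed variables have no children. Theorem~\ref{thm:count} thus settles \emph{every} pattern for models in which the observed variables are childless indicators, whatever the feedback among the latent variables and the correlations among the errors.

\begin{example}
For a bidirected graph, the sets $T_C$ are the connected subsets of $O$. For exploratory factor analysis with $k$ factors, they are the nonempty subsets of $O$ with at most $k+1$ elements. In both models, the likelihood is a.s.\ bounded if and only if each such set $T$ is jointly observed either never or at least $|T|$ times.
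\end{example}

By Theorem~\ref{thm:count}, an unbounded likelihood a.s.\ has a pole when the pattern is ancestral. Our last result shows that this fails in general, so the restriction to poles in Theorem~\ref{thm:main} cannot be dropped. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations over $\R$. It contains NP.

\begin{theorem}\label{thm:hard}
Given an acyclic digraph and a list of observed sets with multiplicities written in binary, it is $\exists\R$-hard to decide whether $\ell$ is unbounded with positive probability. This remains true for instances in which $\ell$ a.s.\ has no pole and is unbounded with probability zero or one.
\end{theorem}

\begin{remark}
Unknown means are covered by adding a node $0$ that is a parent of all other nodes and is always observed. By Lemma~\ref{lem:basic}(a), rescaling individual cases affects neither boundedness nor poles, so the new variable may be taken to equal $1$. Its edge coefficients are then intercepts. For example, the condition in Theorem~\ref{thm:count}(a) becomes $0<n(T_C)\le|T_C|$.
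\end{remark}

\subsection*{Outline}

Section~\ref{sec:round} shows that data with a pole can be approximated by data with an exact fit. Section~\ref{sec:hall} determines when exact fits have positive probability and completes the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:count} is proved in Section~\ref{sec:count} and applied to randomly missing entries in Section~\ref{sec:random}. Section~\ref{sec:real} shows that poles obey no zero--one law and proves Theorem~\ref{thm:hard}.

\section{From poles to exact fits}\label{sec:round}

We begin with a construction that is valid for all mixed graphs.

\begin{lemma}\label{lem:kernel}
If $M\in\U$ is regular and $C\ne\emptyset$, then $N(M,C)$ is the kernel of a degenerate member of the model.
\end{lemma}

\begin{proof}
With $e_i$ denoting the standard basis vectors, let
\[
 \Omega=\sum_{\{i,j\}\in B,\ \{i,j\}\subseteq C}(e_i-e_j)(e_i-e_j)^T+\sum_{i\notin C}e_ie_i^T .
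\]
The kernel of $\Omega$ is spanned by the indicators of the blocks of $C$, so $M^{-T}\Omega M^{-1}$ has kernel $N(M,C)$. Write $M=(I-\Lambda)H$ with $H$ diagonal. The matrix then has the form \eqref{eq:cov} with error covariance $H^{-1}\Omega H^{-1}$.
\end{proof}

We will also use the following identity. Let $\Sigma$ be as in \eqref{eq:cov}, let $C$ have blocks $A_1,\dots,A_m$, and let $c\in\R^C$. Since $\Omega$ vanishes between different blocks,
\begin{equation}\label{eq:split}
 (Mc)^T\Sigma(Mc)=c^T\Omega c=\sum_{a=1}^m(Mc_{A_a})^T\Sigma(Mc_{A_a}).
\end{equation}

For the rest of this section and in the next, we make the assumption of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:dense}
For every system $(C,r)$, the regular matrices are dense in $\U(C,r)$.
\end{lemma}

\begin{proof}
Regularity is the nonvanishing of a polynomial, so one example suffices. Start from the identity matrix. For each $h\in C\setminus O_r$, choose a child $j\in C$ and set $M_{hj}=-1$. Then $M\in\U(C,r)$. No such $h$ lies on a directed cycle, so the chosen edges form an acyclic graph and $\det M=1$.
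\end{proof}

The next proposition is the main step. The difficulty is that a bounded sequence of covariance matrices may have diverging edge coefficients. An error of negligible variance can then have a large effect on its descendants, and one cannot simply replace small variances by zero. We select the equations to be made exact by an extremal choice.

\begin{proposition}\label{prop:round}
If $\ell$ has a pole for the data $x$, then $x$ is a limit of data sets that have an exact fit.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(a), there is a bounded sequence of matrices $\Sigma=M^{-T}\Omega M^{-1}$ in $\PD(\G)$ along which $Q$ is bounded and $\Delta\to0$. We suppress the index of the sequence. After passing to a subsequence, $\Sigma\to\Sigma_\infty$, and there are a case $r$ and a fixed vector $q\in\R^{O_r}\setminus\{0\}$ with $\Sigma_\infty q=0$.

Number the nodes so that $i<j$ whenever $i$ is an ancestor of $j$ and $j$ is not an ancestor of $i$. Call $C\subseteq V$ \emph{sufficient} if, along some subsequence, there are vectors $c\in\R^C$ with $Mc\to q$. The set $V$ is sufficient and the empty set is not. Choose a sufficient set $C$ that minimizes the weight $\sum_{j\in C}2^j$, and pass to a corresponding subsequence. Let $A_1,\dots,A_m$ be the blocks of $C$, and let $W$ be the $p\times m$ matrix with columns $Mc_{A_1},\dots,Mc_{A_m}$.

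\emph{Step 1: $(C,r)$ is a system.} Suppose that $h\in C\setminus O_r$ has no child in $C$. Then $c_h=(Mc)_h\to q_h=0$. The invertible matrix $M$ maps $\R^{\An(h)}$ into itself, and hence onto itself, so $v=M^{-1}e_h$ lies in $\R^{\An(h)}$. Because $h$ is missing in case $r$, it is not on a cycle. Therefore no child of $h$ lies in $\An(h)$, which gives $v_h=(Mv)_h=1$, and all other nodes of $\An(h)$ precede $h$. The vector $c'=c-c_hv$ satisfies
\[
 Mc'=Mc-c_he_h\to q,
\]
and it is supported on $(C\setminus\{h\})\cup\{1,\dots,h-1\}$. This set has smaller weight than $C$, a contradiction.

\emph{Step 2: the least singular value of $W$ is eventually bounded away from zero.} Otherwise, along a subsequence, there are vectors $z\in\R^m$ and a fixed index $a$ with $z_a=1$ and $Wz\to0$. Then $c'=\sum_b(1-z_b)c_{A_b}$ satisfies $Mc'=Mc-Wz\to q$. So $C\setminus A_a$ is sufficient, again a contradiction.

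\emph{Step 3: completed data nearly satisfy the relations.} Put $y_s=\Sigma_{V,O_s}(\Sigma_{O_s})^{-1}x_s$. This vector agrees with $x_s$ on $O_s$. By the Cauchy--Schwarz inequality,
\[
 (w^Ty_s)^2\le(w^T\Sigma w)\,Q(\Sigma)\qquad\text{for all } w\in\R^V.
\]
In particular, $y_s$ stays bounded. The left side of \eqref{eq:split} tends to $q^T\Sigma_\infty q=0$, so $w^T\Sigma w\to0$ for each column $w$ of $W$. Hence $W^Ty_s\to0$.

\emph{Step 4: rounding.} Multiply column $j$ of $M$ by $c_j$ for each $j\in C$. The resulting matrix $\widehat M\in\U$ has $\widehat M\one_{A_a}=Mc_{A_a}$. For each $i\notin O_r$, we have $(Mc)_i\to0$. If this number is nonzero, then $i\in\Pa(j)$ for some $j\in C$, and we subtract it from the entry $(i,j)$. Thus $\widehat M$ is within $o(1)$ of $\U(C,r)$. By Step 1 and Lemma~\ref{lem:dense}, there are regular matrices $M'\in\U(C,r)$ with $M'-\widehat M\to0$.

Let $W'$ have the columns $M'\one_{A_a}$, so that $W'-W\to0$. Step 3 gives $W'^Ty_s\to0$, and by Step 2 the least singular value of $W'$ is eventually bounded away from zero. The orthogonal projection $y_s'$ of $y_s$ onto $N(M',C)^\perp$ therefore satisfies $y'_s-y_s\to0$. Let $x'_s$ be the restriction of $y'_s$ to $O_s$. Then $x'\to x$. The space $N(M',C)$ fits $x'$, since it contains the nonzero vector $M'\one_C\in\R^{O_r}$. Lemma~\ref{lem:kernel} now provides an exact fit for $x'$.
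\end{proof}

\section{Counting free coefficients}\label{sec:hall}

Let $(C,r)$ be a system with $m$ blocks. For regular $M$, the matrix $W=(M\one_{A_1},\dots,M\one_{A_m})$ has full column rank, and
\[
 \dim\bigl(N(M,C)\cap\R^{O_s}\bigr)=m-\rank(W_{V\setminus O_s}),
\]
where the subscript selects rows. So $k_s$ is the least value of this dimension over regular $M\in\U(C,r)$. Let $\U^\circ(C,r)$ be the set of regular matrices at which all the values $k_s$ are attained. It is Zariski open and dense in $\U(C,r)$. Define the semialgebraic set
\[
 E(C,r)=\{x: N(M,C)\text{ fits $x$ for some }M\in\U^\circ(C,r)\}.
\]

\begin{lemma}\label{lem:simple}
If $x$ has an exact fit, then $x$ lies in the closure of $E(C,r)$ for some simple system $(C,r)$.
\end{lemma}

\begin{proof}
Let $\Sigma=M^{-T}\Omega M^{-1}$ be an exact fit. Among the nonzero vectors $c$ such that $Mc\in\ker\Sigma\cap\R^{O_r}$ for some $r$, choose one whose support $C$ is smallest. For $h\in C\setminus O_r$, we have $c_h\ne0=(Mc)_h$, so $h$ has a child in $C$. Hence $(C,r)$ is a system.

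Multiplying column $j$ of $M$ by $c_j$ for $j\in C$ yields a regular matrix $\widehat M\in\U(C,r)$. The space $N=N(\widehat M,C)$ is spanned by the vectors $Mc_{A_a}$, which lie in $\ker\Sigma$ by \eqref{eq:split}. If some $N\cap\R^{O_s}$ had dimension at least two, it would contain a nonzero combination of these vectors that omits one block. This would contradict the choice of $c$. The system is thus simple.

Since $N\subseteq\ker\Sigma$, each $x_s$ has a completion $y_s\in N^\perp$. As $M'\in\U^\circ(C,r)$ tends to $\widehat M$, the projection of $y_s$ onto $N(M',C)^\perp$ tends to $y_s$. Restricting these projections to the sets $O_s$ gives points of $E(C,r)$ that converge to $x$.
\end{proof}

The next proof combines a Jacobian argument of the kind used in matrix completion \citep{SC,KTT} with a theorem of \citet{Rado}. The latter states that finitely many subspaces $\Phi_s$ of a vector space contain linearly independent vectors $\varphi_s\in\Phi_s$ if and only if $\dim\sum_{s\in S}\Phi_s\ge|S|$ for all index sets $S$.

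\begin{lemma}\label{lem:hall}
For a simple system, $E(C,r)$ has positive Lebesgue measure if and only if \eqref{eq:hall} holds.
\end{lemma}

\begin{proof}
On $\U^\circ(C,r)$, each line $q_s(M)$ depends smoothly on $M$. Locally, we let $q_s(M)$ also denote a smooth choice of a spanning vector, and we write $J_s$ for its Jacobian. The set
\[
 \mathcal I=\{(M,x):M\in\U^\circ(C,r),\ x_s^Tq_s(M)=0\text{ for all affected }s\}
\]
is a vector bundle over $\U^\circ(C,r)$, and $E(C,r)$ is its projection to the data space. By Sard's theorem and the openness of submersions, $E(C,r)$ has positive measure if and only if this projection is a submersion at some point.

The tangent vectors $(\dot M,\dot x)$ of $\mathcal I$ are the solutions of
\[
 q_s^T\dot x_s=-x_s^TJ_s\dot M\qquad\text{for all affected } s.
\]
As $\dot x$ varies, the left sides take arbitrary values. The projection is therefore a submersion at $(M,x)$ if and only if the linear forms $\varphi_s=x_s^TJ_s$ are independent.

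For fixed $M$, the form $\varphi_s$ may be any element of
\[
 \Phi_s=\{\xi^TJ_s:\xi\in\R^{O_s},\ \xi\perp q_s\},
\]
and these choices are made separately for each case. The space $\Phi_s$ is the pullback of the cotangent space of $\mathbb P(\R^{O_s})$ at $q_s$. Consequently, $\dim\sum_{s\in S}\Phi_s$ is the rank at $M$ of the map that defines $d(S)$. This rank is at most $d(S)$, with equality for all $S$ when $M$ is generic. Rado's theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be the set of data with a pole, $F$ the set of data with an exact fit, and $E$ the union of the finitely many sets $E(C,r)$ for simple systems. Lemmas~\ref{lem:kernel} and \ref{lem:basic}(b), Proposition~\ref{prop:round} and Lemma~\ref{lem:simple} give, in this order,
\[
 E\subseteq F\subseteq P\subseteq\overline F\subseteq\overline E .
\]
Since $E$ is semialgebraic, $\overline E\setminus E$ has lower dimension than the data space \citep[Section 2.8]{BCR}. So $E$, $F$ and $P$ agree up to null sets. This proves (a), and (b) follows from Lemma~\ref{lem:hall}.
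\end{proof}

\begin{remark}\label{rem:test}
The inequalities \eqref{eq:hall} need not be checked one by one. They hold if and only if the rows $x_s^TJ_s$ are independent at a generic point of $\mathcal I$. A given system can thus be tested by rank computations at a random point. The number of systems may, however, be exponential in $p$.
\end{remark}

\section{A graphical criterion}\label{sec:count}

In this section, $\G$ and the pattern are arbitrary. We first derive two lemmas on linked sets. The selection of a spanning tree in the first one is modeled on the trimming of hypergraphs to forests by \citet{Lovasz}.

\begin{lemma}\label{lem:sparse}
Let $\Sigma\in\PD(\G)$, and let $q\in\R^{O_r}$ be a unit vector. There are a linked set $C\subseteq\An(O_r)$ and a unit vector $q'\in\R^{T_C}$ with $q'^T\Sigma q'\le p^2\,q^T\Sigma q$.
\end{lemma}

\begin{proof}
The vector $c=M^{-1}q$ is supported in $\An(O_r)$. Let $A_1,\dots,A_m$ be the blocks of its support, and let $W$ have the columns $Mc_{A_a}$. The cone $\{z\in\R^m:z\ge0,\ W_Lz=0\}$ contains the all-ones vector, which is therefore a sum of at most $m$ vectors on extreme rays. Their images under $W$ add up to $q$, so one of them, $z$, has $\|Wz\|\ge1/p$. Its entries lie in $[0,1]$, and \eqref{eq:split} gives $(Wz)^T\Sigma(Wz)\le q^T\Sigma q$. Let $Z$ be the support of $z$, and put $C=\bigcup_{a\in Z}A_a$ and $q'=Wz/\|Wz\|$. Then $q'\in\R^{T_C}$, and it remains to show that $C$ is linked.

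Because $z$ is extreme, the matrix $(W_{ha}z_a)_{h\in L,\,a\in Z}$ has rank $|Z|-1$. Choose $|Z|-1$ independent rows. Each row sums to zero, so it is a linear combination of differences $e_a-e_b$ with $a,b$ in its support. Expanding the exterior product of the rows, we find one difference per row such that these differences are independent. They form a spanning tree on $Z$ whose edges belong to distinct latent nodes. If the edge $\{a,b\}$ belongs to $h$, then $W_{ha}$ and $W_{hb}$ are nonzero, so $\Ch(h)$ meets both $A_a$ and $A_b$. Adding the corresponding edges connects the blocks of $C$.
\end{proof}

\begin{lemma}\label{lem:ground}
An inclusion-maximal linked subset $C$ of $\An(O_r)$ is grounded.
\end{lemma}

\begin{proof}
Suppose not. Then the digraph induced on $C$ has a strongly connected component $Y\subseteq L$ with $\Ch(Y)\cap C=Y$. Since $Y\subseteq\An(O_r)$, there is an edge $y\to y'$ with $y\in Y$ and $y'\in\An(O_r)\setminus Y$. Necessarily $y'\notin C$.

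Consider added edges that witness that $C$ is linked. Those that belong to nodes of $Y$ have both ends in $Y$. Remove them. Instead, give each $h\in Y\setminus\{y\}$ the first edge of a shortest directed path from $h$ to $y$ within $Y$, and give $y$ the edge $\{y,y'\}$. The new edges connect $Y\cup\{y'\}$. Hence $C\cup\{y'\}$ is linked, contrary to maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(a) Put $T=T_C$, and consider the linear space of all $M\in\U$ with $M\one_C\in\R^O$. Each of the following conditions defines a Zariski open subset of this space:
\begin{enumerate}
\item[(i)] $M$ is regular;
\item[(ii)] the only combinations $z$ of the indicators of the blocks of $C$ with $(Mz)_L=0$ are the multiples of $\one_C$;
\item[(iii)] $M\one_C$ has support $T$.
\end{enumerate}
Each of these subsets is nonempty. For (i), start from the identity and set $M_{hj}=-1$ for $h\in C\cap L$, where $j$ follows $h$ on a shortest directed path within $C$ to $O$. These edges form an acyclic graph. For (ii), let row $h\in L$ be $(e_i-e_j)^T$ if $h$ contributes the edge $\{i,j\}$ to linking $C$, and let all other rows be zero. For (iii), give each row $i\in T$ a single nonzero entry, in a column of $C\cap\Ch(i)$, and let all other rows be zero. Some $M$ therefore satisfies all three conditions, and then $N(M,C)\cap\R^O$ is spanned by $M\one_C$. By rescaling the rows of $M$, we can make $M\one_C$ equal to any prescribed vector with support $T$.

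As in \citet{DFKP}, we now pick a vector of full support that annihilates the data. The $n(T)\times|T|$ matrix formed by the cases that observe $T$ a.s.\ has all maximal minors nonzero. Since $n(T)<|T|$, its kernel lies in no coordinate hyperplane of $\R^T$, so it contains a vector $q$ with support $T$. Arrange that $M\one_C=q$. Then $N(M,C)\cap\R^{O_s}$ is spanned by $q$ if $T\subseteq O_s$, and is trivial otherwise. As $n(T)>0$, the space $N(M,C)$ fits $x$. Apply Lemmas~\ref{lem:kernel} and \ref{lem:basic}(b).

(b) Almost surely, there is a $\sigma>0$ such that
\[
 \sum_{s:\,T_C\subseteq O_s}(q^Tx_s)^2\ge\sigma
\]
for all sets $C$ in the hypothesis and all unit vectors $q\in\R^{T_C}$. Given $\Sigma\in\PD(\G)$, let $\lambda$ be the smallest eigenvalue of any of the matrices $\Sigma_{O_s}$. Apply Lemma~\ref{lem:sparse} to a corresponding eigenvector, and enlarge the linked set as in Lemma~\ref{lem:ground}. We obtain one of the sets $C$ in the hypothesis and a unit vector $q\in\R^{T_C}$ with $q^T\Sigma q\le p^2\lambda$. If $T_C\subseteq O_s$, then $x_s^T(\Sigma_{O_s})^{-1}x_s\ge(q^Tx_s)^2/q^T\Sigma q$. Hence
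\[
 \ell(\Sigma)\le\Bigl(\sum_s|O_s|\Bigr)\log\frac1\lambda-\frac{\sigma}{p^2\lambda},
\]
and the right side is bounded over $\lambda>0$.

(c) If $C$ is grounded and $T_C\subseteq O_s$, then $C\subseteq\An(O_s)$. So the two hypotheses exclude each other. Conversely, if the pattern is ancestral and $C\subseteq\An(O_s)$, then $T_C\subseteq\An(O_s)\cap O$ is observed by some case, that is, $n(T_C)>0$. So if the hypothesis of (b) fails, that of (a) holds.
\end{proof}

\section{Randomly missing entries}\label{sec:random}

Suppose now that each of the $np$ entries is observed with probability $\rho\in(0,1)$, independently of the other entries and of the data. Empty cases are ignored. Let $\tau=\tau(\G)$ be the complete-data threshold from Theorem~\ref{thm:known}. Missingness moves this threshold into the exponent.

\begin{corollary}\label{cor:random}
For every mixed graph,
\begin{equation}\label{eq:union}
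 \Pr(\ell\text{ is unbounded})\le p\,\Pr\{\mathrm{Bin}(n,\rho^\tau)<\tau\}.
\end{equation}
Fix $\rho$ and $\varepsilon\in(0,1)$, and consider a sequence of graphs and sample sizes with $n\to\infty$, $\tau\to\infty$ and $\log p=o(\tau)$. With probability tending to one, $\ell$ is bounded if $n\ge(1+\varepsilon)\tau\rho^{-\tau}$, and has a pole if $n\le(1-\varepsilon)\tau\rho^{-\tau}$.
\end{corollary}

\begin{proof}
If $n(\Pa(A))\ge\tau$ for every block $A$ of $V$, then no node is latent, every linked set lies in a block, and Theorem~\ref{thm:count}(b) applies. A union bound gives \eqref{eq:union}. For $n\ge(1+\varepsilon)\tau\rho^{-\tau}$, Chernoff's inequality bounds the right side by $p\exp\{-\varepsilon^2\tau/(2+2\varepsilon)\}$, which tends to zero.

For the other direction, take a block $A$ with $|\Pa(A)|=\tau$. List the nodes of $A$ so that all initial segments are connected by bidirected edges, and then list the remaining nodes of $\Pa(A)$. Let $T_j$ consist of the first $j$ nodes, and put $\nu_j=n(T_j)$. If $0<\nu_j<j$, then there is a.s.\ a pole. To see this, apply Theorem~\ref{thm:count}(a) to $C=T_j\cap A$ in the submodel that keeps only the edges within $T_j$.

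Let $n\le(1-\varepsilon)\tau\rho^{-\tau}$. By Chebyshev's inequality, $\nu_\tau<\tau$ except with probability $1/(\varepsilon^2\tau)$. On this event, consider the first $j$ with $\nu_j<j$. We obtain a pole unless $\nu_j=0$. Given $\nu_{j-1}$, the count $\nu_j$ is $\mathrm{Bin}(\nu_{j-1},\rho)$, so $\Pr(\nu_j=0,\ \nu_{j-1}\ge j-1)\le(1-\rho)^{j-1}$ for each fixed $j$. For any $J\le\tau$, the indices $j\le J$ are covered by the event $\nu_J=0$. Therefore
\[
 \Pr(\text{no pole})\le\frac1{\varepsilon^2\tau}+(1-\rho^J)^n+\frac{(1-\rho)^J}{\rho}.
\]
Take the limit along the sequence, and then let $J\to\infty$.
\end{proof}

For example, an unrestricted covariance matrix for 100 variables has $\tau=100$, as does a bidirected path on 100 nodes. With ten percent of the entries missing, $\tau\rho^{-\tau}$ is about $3.8$ million. On the other hand, for fixed $\rho$, \eqref{eq:union} shows that $O(\log p)$ cases suffice for digraphs of bounded in-degree, with or without cycles.

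\section{Connections to real algebraic geometry}\label{sec:real}

\subsection*{Failure of the zero--one law}

In Theorem~\ref{thm:known}, and for all ancestral patterns, boundedness has probability zero or one. Undirected cycles behave differently \citep{Buhl}, and so does real matrix completion \citep{BBS}. With missing data, intermediate probabilities already arise for poles of an acyclic digraph on six nodes. The reason is the classical problem of finding a line that meets four given lines in projective 3-space.

\begin{proposition}
In Example~\ref{ex:two}, let $k=4$ and $(n_1,n_2,n_3,n_4)=(3,3,1,1)$. Then the probability of a pole lies strictly between zero and one.
\end{proposition}

\begin{proof}
The probability is positive by Example~\ref{ex:two}. Let $H_i\subset\R^{V\setminus\{i\}}$ be the orthogonal complement of the $n_i$ cases that miss only $i$. By Theorem~\ref{thm:main}(a) and the example, a pole a.s.\ requires a plane $N\subset\R^6$ that meets every $H_i$ nontrivially. The spaces $H_i$ vary continuously as long as each group of cases is linearly independent, and the set of planes is compact. It therefore suffices to find subspaces $H_i\subset\R^{V\setminus\{i\}}$ of dimensions $2,2,4,4$ that admit no such plane.

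Identify $\R^{\{1,2,3,4\}}$ with the pairs $(v,w)\in\R^2\times\R^2$ through the coordinates
\[
 (q_1,q_2,q_3,q_4)=(w_1,\ v_1,\ w_2-v_2,\ w_1+v_2).
\]
Let $Rv=(-v_2,v_1)$. Within this space, take $H_1=\{w=0\}$ and $H_2=\{v=0\}$. Let $H_3$ and $H_4$ be the sums of $\R^{\{a,b\}}$ with $\{w=v\}$ and $\{w=Rv\}$, respectively. Then $q_i$ vanishes on $H_i$. A plane that meets $H_1$ and $H_2$ is spanned by nonzero vectors $(v,0)$ and $(0,w)$. To meet $H_3$ and $H_4$ as well, $w$ must be parallel to both $v$ and $Rv$. This is impossible over $\R$.
\end{proof}

\subsection*{Unboundedness without a pole}

A variance that tends to infinity lowers the likelihood of every case that observes the variable. It may nevertheless allow many conditional variances to tend to zero. We prove Theorem~\ref{thm:hard} by balancing these effects so that the gain exceeds the loss precisely when a given point configuration exists. Two published results are needed.

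First, it is $\exists\R$-hard to decide whether a matroid of rank three, given by its bases, is representable over $\R$ \citep{KMM}. This rests on the universality theorem of \citet{Mnev}.

Second, we use the effective \L ojasiewicz inequality of \citet{BM}. Let $h_1,h_2$ be continuous functions on a compact set $\mathcal K\subset\R^k$ such that $h_1=0$ implies $h_2=0$. Suppose that $\mathcal K$ and the graphs of $h_1,h_2$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|h_2|^e\le c\,|h_1|$ on $\mathcal K$ for some constant $c$ and some $e\le(8d)^{2(k+7)}$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a matroid of rank three on $\{1,\dots,m\}$, with set of bases $\mathcal B$ and set of dependent triples $\mathcal D$. Deleting loops and parallel copies does not affect representability, so we assume that all pairs are independent. Uniform matroids are representable, so we may also assume $K=|\mathcal D|\ge1$. Put
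\[
 n_0=K+4,\qquad g=n_0(|\mathcal B|+1)+2,\qquad e=(8m)^{2(m^2+7)} .
\]

\emph{The instance.} The digraph has nodes $u$, $v_0,\dots,v_g$, $b_1,\dots,b_g$, $y_1,\dots,y_m$, $f_1,f_2,f_3$ and $z_1,\dots,z_K$. Each $v_a$ has the parent $u$. The parents of $b_a$ are $v_a$ and all $z_k$. The parents of $y_i$ are $v_0$, $f_1,f_2,f_3$ and all $z_k$. There are no other edges. We use the same letters for nodes and variables. Every case observes $z=(z_1,\dots,z_K)$ and, in addition, one of the following sets, where $y_t=\{y_i:i\in t\}$.
\begin{center}
\begin{tabular}{clc}
Type & Further observed variables & Number of cases for each set\\\hline
1 & $\{u,v_0,\dots,v_g\}$ & $n_0$\\
2 & $\{b_a\}$, \ $1\le a\le g$ & $n_0$\\
3 & $\{u,b_1,\dots,b_g\}$ & $1$\\
4 & $y_t$, \ $t\in\mathcal D$ & $n_0$\\
5 & $\{u\}\cup y_t$, \ $t\in\mathcal D$ & $1$\\
6 & $\{u\}\cup y_t$, \ $t\in\mathcal B$ & $n_0$\\
7 & $\{y_i\}$, \ $1\le i\le m$ & $3e$
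\end{tabular}
\end{center}
The instance can be written down in polynomial time. The number of cases that observe $u$ is $n_0+1+K+n_0|\mathcal B|=g+K-1$.

Write $\eta=\var(u)$, and let $\lambda_a$ and $\omega_a$ be the coefficient and the error variance in the equation for $v_a$. Define
\[
 \beta_a=\var(b_a\mid z),\quad \beta'_a=\var(b_a\mid z,u),\quad
 \Theta=\var(y\mid z),\quad \Theta'=\var(y\mid z,u).
\]
Conditioning each case on $z$, and also on $u$ where it is observed, gives
\begin{multline}\label{eq:delta}
 \Delta=\eta^{g+K-1}\prod_{k}\var(z_k)^n\ \prod_{a=0}^g\omega_a^{n_0}\ \prod_{a=1}^g\beta_a^{n_0}\beta'_a\\
 \times\prod_{t\in\mathcal D}(\det\Theta_t)^{n_0}\det\Theta'_t\ \prod_{t\in\mathcal B}(\det\Theta'_t)^{n_0}\ \prod_{i=1}^m\Theta_{ii}^{3e}.
\end{multline}
In the same way, $Q$ splits into nonnegative quadratic forms in regression residuals. Below, $\gtrsim$ and $\lesssim$ hide positive constants that may depend on the instance, the data and a bound on $Q$.

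\emph{Lower bounds on $\Delta$.} Consider any set of parameters on which $Q$ is bounded. Then a.s.\ $\eta\gtrsim1$ and $\var(z_k)\gtrsim1$. In types 1, 2, 4, 6 and 7, each regression involves at most $K+4$ variables, responses included, and has at least $K+4$ cases. Their matrix of sums of products is a.s.\ positive definite. Hence
\[
 \omega_a\gtrsim1+\lambda_a^2,\qquad \beta_a\gtrsim1,\qquad \Theta_{ii}\gtrsim1,
\]
and the least eigenvalues of $\Theta_t$ for $t\in\mathcal D$ and of $\Theta'_t$ for $t\in\mathcal B$ are $\gtrsim1$. In particular,
\[
 \var(v_a)=\omega_a+\lambda_a^2\eta\lesssim\eta\,\omega_a .
\]
Conditioning on $u$ replaces $\var(v_a)$ by $\omega_a$, so $\beta'_a\gtrsim\beta_a/\eta\gtrsim1/\eta$. Likewise, $\Theta=\Psi+\var(v_0)\gamma\gamma^T$ and $\Theta'=\Psi+\omega_0\gamma\gamma^T$ for some vector $\gamma$ and positive definite $\Psi$. The matrix determinant lemma gives
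\[
 \det\Theta'_t\ge\frac{\omega_0}{\var(v_0)}\det\Theta_t\gtrsim\frac1\eta,\qquad t\in\mathcal D.
\]
Let $\delta=\max_{t\in\mathcal D}\det\Theta'_t$ and $R=\max_i\Theta_{ii}$. In \eqref{eq:delta}, use the bound $1/\eta$ for the $g$ factors $\beta'_a$ and for all but the largest of the $K$ factors $\det\Theta'_t$ with $t\in\mathcal D$. The powers of $\eta$ cancel, and
\begin{equation}\label{eq:low}
 \Delta\gtrsim\delta R^{3e}.
\end{equation}
Since $R\gtrsim1$, we have $\Delta\gtrsim1/\eta$. By Lemma~\ref{lem:basic}(a), there is a.s.\ no pole.

\emph{Nonrepresentable matroids.} Let $\mathcal K$ be the set of positive semidefinite $m\times m$ matrices $\Gamma$ with diagonal entries at most one. Put
\[
 h_1(\Gamma)=\max_{t\in\mathcal D}\det\Gamma_t,\qquad h_2(\Gamma)=\min_{t\in\mathcal B}\det\Gamma_t .
\]
If $h_1(\Gamma)=0<h_2(\Gamma)$, then $\Gamma$ is the Gram matrix of vectors whose dependent triples are exactly those in $\mathcal D$. A generic linear map to $\R^3$ turns these vectors into a representation. For a nonrepresentable matroid, $h_1=0$ thus implies $h_2=0$. The set $\mathcal K$ and the two graphs are described by principal minors, which have degree at most $m$. As $h_2\le1$, the \L ojasiewicz inequality yields $h_1\gtrsim h_2^e$. Applied to $\Gamma=\Theta'/R\in\mathcal K$, it gives $\delta R^{-3}\gtrsim R^{-3e}$. Now \eqref{eq:low} shows that $\Delta\gtrsim1$ whenever $Q$ is bounded. By Lemma~\ref{lem:basic}(a), $\ell$ is a.s.\ bounded.

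\emph{Representable matroids.} Let the rows of $A\in\R^{m\times3}$ be a representation. For $t\in\mathcal D$, the rows in $t$ have rank two. For a generic $\gamma\in\R^m$, all the matrices $(AA^T+\gamma\gamma^T)_t$ with $t\in\mathcal D$ are then nonsingular.

The $K$ values of $z$ in the cases of type 5 are a.s.\ linearly independent. Fix the coefficients of $z$ in the equation for $y_i$ so that they reproduce exactly the values of $y_i$ observed in these cases. Similarly, fix the coefficients of $z$ in the equation for $b_a$ so that they reproduce its value in the case of type 3. Let $\lambda_a=1$. Give the edges $v_a\to b_a$, $v_0\to y_i$ and $f_k\to y_i$ the coefficients $\eta^{-1/2}$, $\eta^{-1/2}\gamma_i$ and $A_{ik}$, respectively. Let the error variance be $\eta$ for $u$, $1/\eta$ for all $b_a$ and $y_i$, and one for the remaining nodes. As $\eta\to\infty$,
\[
 \beta_a\to1,\qquad\beta'_a=2/\eta,\qquad\Theta\to AA^T+\gamma\gamma^T,\qquad\Theta'=AA^T+(\gamma\gamma^T+I)/\eta .
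\]
In types 3 and 5, the residuals are $O(\eta^{-1/2})$ and the conditional covariance matrices are at least $I/\eta$. In the other types, the residuals are bounded and the conditional covariance matrices have nonsingular limits. The contributions of $z$ and $u$ are bounded too, so $Q$ is bounded. Finally, $\det\Theta'_t=O(1/\eta)$ for $t\in\mathcal D$, and \eqref{eq:delta} gives
\[
 \Delta=O\bigl(\eta^{g+K-1}\eta^{-g}\eta^{-K}\bigr)=O(1/\eta).
\]
Hence $\ell$ is a.s.\ unbounded.
\end{proof}

\section{Discussion}\label{sec:discussion}

The answer to the boundedness question depends on how the pattern relates to the graph. For ancestral patterns, it suffices to count how often certain sets of variables are observed together. For general patterns with fully observed feedback loops, poles are governed by the rank inequalities \eqref{eq:hall}. Divergence with unbounded variances can encode arbitrary real solvability problems. A test for it in the style of Remark~\ref{rem:test} would give every problem in $\exists\R$ short certificates that can be checked in randomized polynomial time, and no such certificates are known.

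Two questions remain open. We have not proved an analogue of Theorem~\ref{thm:main} for patterns that are not ancestral and have missing values on a feedback loop. There, Step 1 in the proof of Proposition~\ref{prop:round} lacks an ordering of the nodes, and parts (a) and (b) of Theorem~\ref{thm:count} leave a gap. We have also not characterized, beyond ancestral patterns, when the probability of a pole equals one.

Finally, our results concern the supremum of the likelihood. They do not exclude a useful local maximum in the presence of a pole. Corollary~\ref{cor:random} shows, however, that for models with a large complete-data threshold and independently missing entries, an estimate returned by a local algorithm is, with high probability, not a global maximizer unless the sample is exponentially large in that threshold.

\end{document}
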